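# Exact First-Order Regret with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best expert setting with a switching cost $B$ and a bound $\lambda$ on the loss of the best expert. Without switching costs, regret vanishes together with the quadratic variation of the losses. We ask how much regret survives when switching is costly. For every number $N$ of experts, the answer is exactly

$$\mathbb E\max_{i\le N}\big|\sqrt\lambda+\sqrt B\,Z_i\big|^2-\lambda-B,$$

where the $Z_i$ are independent standard complex Gaussians. This follows from an exact solution of the game with losses in $[0,M]$ and $\lambda$ a multiple of $M$, in which a simple perturbed-leader rule is minimax optimal. We also show that Gofer's mixed-order bound has optimal constants over a wide range of parameters.

The same method gives exact adversarial super-replication prices, under proportional transaction costs, for "at the money" calls and for options on the best of $N$ assets. It also locates a sharp threshold beyond which trading asymptotically cannot improve on buying and holding.

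**Keywords:** Online Learning, Minimax Regret, Switching Costs, Follow the Perturbed Leader, Option Pricing

## 1. Introduction

In the *best expert* (BE) setting with $N\ge2$ experts, a learner $A$ picks a probability vector $\mathbf p_t\in\Delta_N$ on each round $t=1,\dots,T$. It then observes a loss vector $\mathbf l_t$ and pays $\mathbf p_t\cdot\mathbf l_t$. Write $\mathbf L_t=\sum_{\tau\le t}\mathbf l_\tau$ and $L_T^*=\min_iL_{i,T}$. Given a *switching cost* (SC) $\sigma$, the *augmented regret* is

$$\widetilde R_{A,T}=\sum_{t=1}^T\mathbf p_t\cdot\mathbf l_t+\sum_{t=1}^{T-1}\sigma(\mathbf p_t,\mathbf p_{t+1})-L_T^* .$$

The learner may randomize, and the adversary is oblivious. Throughout, $B>0$ and $\sigma$ is any SC with $\sigma(\mathbf p,\mathbf p)=0$ and

$$\tfrac B2\|\mathbf p-\mathbf p'\|_1\le\sigma(\mathbf p,\mathbf p')\le B. \tag{1}$$

This includes both a fixed fee per switch and a fee proportional to the weight moved.

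Regret is unchanged by a common translation of the losses, so we normalize $\min_il_{i,t}=0$. The *relative quadratic variation* is then $q_T=\sum_t(\max_il_{i,t})^2$.

### 1.1. Existing Algorithms and Bounds

Gofer (2014) proved that a bound $q_T\le q$ alone, however small, does not bound the augmented regret. Given also $L_T^*\le\lambda$, he showed (Theorem 10(ii) there) that the Shrinking Dartboard algorithm of Geulen et al. (2010) can be tuned to guarantee

$$\mathbb E[\widetilde R_{A,T}]\le B\ln N+\sqrt{(q/2+4B\lambda)\ln N}. \tag{2}$$

He deduced that the price of an "at the money" call is at most

$$\exp\Big(2c\ln2+\sqrt{(q/2+8c\lambda)\ln2}\Big)-1. \tag{3}$$

Here $c\le0.2$ is the transaction cost rate, and $\lambda$ bounds the smaller of the stock's summed log gains and summed log losses.

When the costs vanish, these become the familiar second-order bounds. We examine the opposite limit: *what remains when the variation vanishes?* In this limit a frictionless learner has no regret and a frictionless call is worthless. Whatever remains is due to switching alone.

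### 1.2. Contributions in This Paper

We first solve the BE game with losses in $[0,M]$ and budget $\lambda=kM$, for every $N$, $B$, $M$ and integer $k\ge0$. For all sufficiently long horizons, its value is

$$G_M=\mathbb E\max_{i\le N}H_i-\mathbb EH_1,\qquad H_i\ \text{i.i.d.}\sim(M+B)\cdot\mathrm{Gamma}\Big(1+\mathrm{Bin}\big(k,\tfrac M{M+B}\big)\Big), \tag{4}$$

where $\mathrm{Gamma}(n)$ is a sum of $n$ independent unit exponentials. The optimal learner gives each expert a stack of random blocks, removes blocks as the expert incurs loss, and follows the tallest stack. We know of no earlier exact minimax regret for a general number of experts with SCs and an oblivious adversary.

Next, we show that as $q\to0$ the minimax augmented regret decreases to the Gaussian expression in the abstract. We deduce that (2), with all its constants, is asymptotically optimal as $N\to\infty$ whenever $q\ln N=o(\lambda^2)$.

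Finally, a multiplicative version of the stacks gives exact option prices. At vanishing variation, as $c\to0$ and $c\lambda\to v$, the call price tends to the Black–Scholes price with total variance $4v$. For small $v$ this is below (3) by a factor of about $2.95$. For the option on the best of $N$ assets, buying and holding becomes asymptotically optimal once $\lambda$ passes $\frac{1-c}{2c}\ln N$.

### 1.3. Related Work

The closest work is that of Abernethy et al. (2008), who solved the budgeted game with binary losses and no SCs in terms of a coupon collector's problem. At $B=0$, formula (4) is the Poissonized form of their answer. Abernethy and Warmuth (2010) extended their random playout method to other budgeted games, including one arising from metrical task systems. At $k=0$ and $M\to0$, formula (4) gives the harmonic sum familiar from Borodin et al. (1992).

With SCs, earlier work against oblivious adversaries determined orders of growth (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018). Azimzadeh and Bayraktar (2026) derived continuum limits against an adversary who observes the learner's realized choices. In that game a fixed fee makes regret linear in $T$.

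We borrow several ideas. Drawing exponential perturbations once and exploiting their lack of memory is due to Kalai and Vempala (2005). Ignoring losses at random appears in van Erven et al. (2014). Our adversaries compare the learner with a reference algorithm, as Gofer's does.

Regret-based option pricing began with DeMarzo et al. (2006). Under transaction costs, super-replication prices have general dual and recursive descriptions (Jouini and Kallal, 1995; Dolinsky and Soner, 2014; Roux and Zastawniak, 2011). From this literature we take the device of valuing a portfolio between bid and ask prices. The increase of effective variance by transaction costs is known for binomial models (Boyle and Vorst, 1992; Kusuoka, 1995).

**Outline** Section 2 introduces the stacks. Section 3 solves the budgeted game, and Section 4 lets the variation vanish. Section 5 treats option pricing, and Section 6 concludes. The longer financial and asymptotic arguments appear in the appendices.

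## 2. Additional Notation and Preliminaries

We write $\mathbf e_i$ for the $i$-th unit vector and $\mathcal N$ for the standard normal distribution function. The variables $Z,Z_1,Z_2,\dots$ are independent complex Gaussians whose real and imaginary parts are independent $N(0,1/2)$ variables. For $a\ge0$, $b>0$ and $s<1/b$,

$$\mathbb E\exp\big(s|\sqrt a+\sqrt b\,Z|^2\big)=\frac1{1-bs}\exp\frac{as}{1-bs}. \tag{5}$$

Fix $M>0$ and an integer $k\ge0$. We use two choices of a function $\psi$ and of parameters $0<B_i<\beta_i$:

- *Additive case:* $\psi(s)=s$, $B_i=B$ and $\beta_i=B+M$.
- *Multiplicative case:* $\psi(s)=e^s$, $B_i=1-\theta_i$ and $\beta_i=1-\theta_ie^{-M}$, for given $\theta_i\in(0,1)$.

*Stack* $i$ consists of $k+1$ blocks. The height of the bottom block is exponential with mean $\beta_i$. Every other block has height zero with probability $B_i/\beta_i$, and is otherwise exponential with mean $\beta_i$. All blocks of all stacks are independent.

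For $L\ge0$, let $H_i(L)$ be the height of stack $i$ after $L/M$ blocks are removed from its top. An exhausted stack has height $0$. If $L/M$ is not an integer, it is rounded to an adjacent integer $m$ at random, independently of everything else, so that $\mathbb E\psi(-mM)=\psi(-L)$. In both cases, adding $M$ to $L$ shifts the law of $m$ by exactly one.

Write $H_i=H_i(0)$. For $s<1/\beta_i$,

$$\mathbb Ee^{sH_i}=\frac{(1-B_is)^k}{(1-\beta_is)^{k+1}}. \tag{6}$$

For $L\le kM$ we have, in the additive and multiplicative cases respectively,

$$\mathbb EH_i(L)=B+(k+1)M-L,\qquad \mathbb Ee^{H_i(L)}=e^{(k+1)M-L}/\theta_i. \tag{7}$$

For a cumulative loss vector $\mathbf L$, define

$$\Phi(\mathbf L)=\mathbb E\,\psi\big(\max_jH_j(L_j)\big),\qquad \varphi_i(\mathbf L)=\mathbb E\Big[\psi'(H_i(L_i))\,1\big\{H_i(L_i)>\max_{j\ne i}H_j(L_j)\big\}\Big],$$

and let $\Phi_i=\Phi-B_i\varphi_i$. The function $\varphi_i$ is non-increasing in $L_i$, non-decreasing in the other coordinates, and zero when $L_i\ge(k+1)M$.

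Call $i$ *live* if $L_i\le kM$, and *dead* otherwise. If some index is live, the tallest stack is almost surely unique. Then $\sum_i\varphi_i=1$ in the additive case and $\sum_i\varphi_i=\Phi$ in the multiplicative case.

The stacks are designed to satisfy the following identity.

**Lemma 1** *If $\mathbf L'=\mathbf L+M\mathbf e_i$, then $\Phi(\mathbf L)-\Phi(\mathbf L')=\beta_i\varphi_i(\mathbf L)-B_i\varphi_i(\mathbf L')$.*

**Proof** By averaging over the rounding, we may assume $L_i=mM$ for an integer $m$. If $m>k$, both sides vanish.

Otherwise, put $H'=H_i(L_i+M)$, $Y=\max_{j\ne i}H_j(L_j)$ and $g(s)=\psi(\max\{s,Y\})$, with derivative $g'(s)=\psi'(s)1\{s>Y\}$. Let $\xi$ be an independent exponential variable with mean $\beta_i$, and let $I=\mathbb Eg'(H'+\xi)$. Integration by parts gives

$$\mathbb Eg(H'+\xi)-\mathbb Eg(H')=\beta_iI.$$

If $\gamma$ is the probability that the removed block has positive height, then

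$$\Phi(\mathbf L)-\Phi(\mathbf L')=\gamma\beta_iI,\qquad \varphi_i(\mathbf L)=\gamma I+(1-\gamma)\varphi_i(\mathbf L').$$

For $m<k$ we have $(1-\gamma)\beta_i=B_i$. For $m=k$ we have $\gamma=1$ and $\varphi_i(\mathbf L')=0$. Either way the identity follows. ∎

For smaller losses the identity becomes an inequality. Let $\nu_i=\varphi_i$ in the additive case and $\nu_i(\mathbf L)=\theta_ie^{L_i}\varphi_i(\mathbf L)$ in the multiplicative case.

**Lemma 2** *For $0\le l\le M$,*

$$\Phi_i(\mathbf L)-\Phi_i(\mathbf L+l\mathbf e_i)\ge\nu_i(\mathbf L)\big(\psi(-L_i)-\psi(-L_i-l)\big),$$

*with equality if $l=M$.*

**Proof** For $l=M$, both sides equal $(\beta_i-B_i)\varphi_i(\mathbf L)$, by Lemma 1. The case $l<M$ follows by comparing chords, once we show that $\Phi_i$ is convex in $z=\psi(-L_i)$ when the other coordinates are fixed.

By the rounding rule, $\Phi_i$ is continuous and is linear in $z$ on each interval $[\psi(-(m+1)M),\psi(-mM)]$. By the equality case, its slope there is the value of $\nu_i$ at $L_i=mM$. So it suffices to show that these values are non-increasing in $m$.

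In the additive case this is the monotonicity of $\varphi_i$. In the multiplicative case we need $\varphi_i(\mathbf L)\ge e^M\varphi_i(\mathbf L+M\mathbf e_i)$ at $L_i=mM$. For $m\ge k$ the right side is zero. For $m<k$, the removed block $\zeta$ is independent of the rest and has $\mathbb Ee^\zeta=(1-B_i)/(1-\beta_i)=e^M$. A stack that is tallest without $\zeta$ is also tallest with it, which gives the inequality. ∎

## 3. The Exact Minimax Regret for a Loss Budget

This section and the next use the additive case. There $H_i$ has the law given in (4), and $G_M=\Phi(\mathbf 0)-B-(k+1)M$.

The algorithm *Follow the Tallest Stack* (FTS) draws the stacks once, along with independent uniform variables $U_i\in[0,1)$. On round $t$ it follows the expert whose stack is tallest after $\lfloor L_{i,t-1}/M+U_i\rfloor$ blocks are removed from each stack $i$. It therefore follows expert $i$ with probability $\varphi_i(\mathbf L_{t-1})$.

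The idea is that Lemma 1 can be rewritten as

$$\Phi(\mathbf L)-\Phi(\mathbf L')=M\varphi_i(\mathbf L)+B\big(\varphi_i(\mathbf L)-\varphi_i(\mathbf L')\big).$$

The two terms are the expected loss of FTS and $B$ times its probability of switching. Thus the drop in $\Phi$ pays exactly for the round, whichever expert the adversary hits.

**Lemma 3** *If all losses lie in $[0,M]$ and $L_T^*\le kM$, then $\mathbb E[\widetilde R_{FTS,T}]\le G_M$.*

**Proof** Fix $t$, and apply its losses one at a time: let $\mathbf L^0=\mathbf L_{t-1}$ and $\mathbf L^i=\mathbf L^{i-1}+l_{i,t}\mathbf e_i$. Some expert is live at each of these points. By monotonicity, the expected loss on round $t$ is

$$\sum_i\varphi_i(\mathbf L^0)l_{i,t}\le\sum_i\varphi_i(\mathbf L^{i-1})l_{i,t}.$$

Step $i$ lowers only stack $i$. It changes the leader exactly when $i$ ceases to lead, which has probability $\varphi_i(\mathbf L^{i-1})-\varphi_i(\mathbf L^i)$. A union bound and Lemma 2 show that the expected loss on round $t$, plus the expected SC that follows it, is at most

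$$\sum_i\Big(\varphi_i(\mathbf L^{i-1})l_{i,t}+B\big(\varphi_i(\mathbf L^{i-1})-\varphi_i(\mathbf L^i)\big)\Big)\le\Phi(\mathbf L_{t-1})-\Phi(\mathbf L_t).$$

Sum over $t$, and use $\Phi(\mathbf L_T)\ge B+(k+1)M-L_T^*$, which follows from (7). ∎

For the lower bound, the adversary hits the live expert that the learner overweights most relative to FTS. Whenever an expert dies, the adversary pauses to drive the learner off the dead experts.

**Lemma 4** *Let $r=\lceil B/M\rceil$. For every learner $A$ there is a fixed normalized sequence in $\{0,M\}^N$, of length $T\le N(k+1+r)$, with $L_T^*\le kM$ and $\mathbb E[\widetilde R_{A,T}]\ge G_M$.*

**Proof** Let $\mathbf x_t=\mathbb E[\mathbf p_t]$, which is a deterministic function of the preceding losses. By (1) and Jensen's inequality, it suffices to treat the learner $\mathbf x_t$ with the SC $\frac B2\|\mathbf x-\mathbf x'\|_1$. Write $\mathbf x(J)=\sum_{j\in J}x_j$. This SC is at least $B(\mathbf x(J)-\mathbf x'(J))$ for every set $J$.

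The sequence has $N-1$ phases. Consider one of them, and let $D$ be the set of dead experts at its start. On round $t$, choose a live $i_t$ maximizing $x_{i,t}-\varphi_i(\mathbf L_{t-1})$. Give loss $M$ to $J_t=D\cup\{i_t\}$ and zero to the others. Repeat until $i_t$ dies. Define

$$a_t=\mathbf x_t(J_t)-\varphi_{i_t}(\mathbf L_{t-1}),\qquad a_t'=\mathbf x_{t+1}(J_t)-\varphi_{i_t}(\mathbf L_t).$$

Over the live experts, the differences $x_{i,t}-\varphi_i(\mathbf L_{t-1})$ sum to $-\mathbf x_t(D)\le0$. The largest is therefore at least $-\mathbf x_t(D)$, so $a_t\ge0$.

The stacks of $D$ are already empty. By Lemma 1, the loss on round $t$ plus the following SC is at least

$$\begin{aligned}(M+B)\mathbf x_t(J_t)-B\mathbf x_{t+1}(J_t)&=\Phi(\mathbf L_{t-1})-\Phi(\mathbf L_t)+(M+B)a_t-Ba_t'\\&\ge\Phi(\mathbf L_{t-1})-\Phi(\mathbf L_t)+B(a_t-a_t').\end{aligned}$$

If $i_t$ survives, then $a_t'\le a_{t+1}$ by the choice of $i_{t+1}$. On the round $\tau$ when an expert dies, $a_\tau'=\mathbf x_{\tau+1}(J_\tau)$. Hence the cost of the phase so far is at least the drop in $\Phi$ minus $B\mathbf x_{\tau+1}(J_\tau)$.

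End the phase with $r$ more rounds of loss $M$ on $J_\tau$. These leave $\Phi$ unchanged. Let $w$ be the least weight the learner puts on $J_\tau$ during these rounds. Its loss on them is at least $rMw\ge Bw$, and its SC between them is at least $B(\mathbf x_{\tau+1}(J_\tau)-w)$. So the whole phase costs at least the drop in $\Phi$.

After the last phase only the best expert has a nonempty stack, so $\Phi(\mathbf L_T)=B+(k+1)M-L_T^*$. The augmented regret is thus at least $G_M$. Every round spares some live expert, and each expert is chosen as $i_t$ at most $k+1$ times. ∎

Padding with zero losses cannot decrease the augmented regret, so the two lemmas give the following.

**Theorem 5** *For losses in $[0,M]$ with $L_T^*\le kM$, and any horizon $T\ge N(k+1+\lceil B/M\rceil)$, the minimax expected augmented regret is exactly $G_M$. It is attained by FTS, which does not need to know $T$.*

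For example, $N=2$ and $k=M=B=1$ give the value $11/8$. The value is the same for all SCs satisfying (1), so it makes no difference whether the fee is fixed or proportional.

## 4. Regret at Vanishing Variation

Fix $\lambda\ge0$. Let $\mathcal V(q)$ be the minimax expected augmented regret over normalized sequences of any length with $q_T\le q$ and $L_T^*\le\lambda$. Define

$$G_0=\mathbb E\max_{i\le N}\big|\sqrt\lambda+\sqrt B\,Z_i\big|^2-\lambda-B.$$

Limits as $M\to0$ are taken with $kM=\lambda$ and $k$ an integer.

**Theorem 6** *It holds that $\mathcal V(q)\ge G_0$ for every $q>0$, and $\lim_{q\to0}\mathcal V(q)=G_0$.*

**Proof** As $M\to0$, the right side of (6) converges to (5) with $a=\lambda$ and $b=B$. So $H_i$ converges in law to $|\sqrt\lambda+\sqrt BZ_i|^2$, with bounded second moments. Hence $G_M\to G_0$.

The sequence of Lemma 4 has $q_T\le NM(\lambda+B+2M)$. For any $q>0$ we thus have $\mathcal V(q)\ge G_M$ for all small $M$, and so $\mathcal V(q)\ge G_0$. Conversely, if $q\le M^2$ then all losses lie in $[0,M]$, and Lemma 3 gives $\mathcal V(q)\le G_M$. ∎

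To estimate $G_0$, let $\gamma_N=\mathbb E\max_i\operatorname{Re}Z_i=(1+o(1))\sqrt{\ln N}$, and expand

$$G_0=\mathbb E\max_i\big(2\sqrt{B\lambda}\operatorname{Re}Z_i+B|Z_i|^2\big)-B.$$

For a lower bound, choose the $i$ with the largest real part and apply Jensen's inequality. For an upper bound, maximize the two terms separately, recalling that $|Z_i|^2$ is a unit exponential. This gives

$$2\gamma_N\sqrt{B\lambda}+B(\gamma_N^2-1)\le G_0\le2\gamma_N\sqrt{B\lambda}+B\sum_{j=2}^N\frac1j. \tag{8}$$

Both sides are $(1+o(1))(B\ln N+2\sqrt{B\lambda\ln N})$, uniformly in $B$ and $\lambda$. This is the bound (2) at $q=0$. The agreement extends to positive variation, as we prove in Appendix B.

**Corollary 7** *Let $N\to\infty$, and let $q,B,\lambda>0$ depend on $N$ in any way such that $q\ln N=o(\lambda^2)$. Then*

$$\mathcal V(q)=(1+o(1))\Big(B\ln N+\sqrt{(q/2+4B\lambda)\ln N}\Big).$$

## 5. Application to Option Pricing with Transaction Costs

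We use the market of Gofer (2014). Asset $i$ has price $X_{i,t}=X_{i,t-1}(1+r_{i,t})>0$, with $X_{i,0}=1$. The trader holds non-negative quantities. Trading an amount worth $x$ of asset $i$ costs $c_ix$, paid out of the portfolio, where $0\le c_i<1$. There is no charge for setting up or liquidating the portfolio.

The normalized losses are

$$l_{i,t}=\max_j\ln(1+r_{j,t})-\ln(1+r_{i,t}).$$

For a stock and cash, $L_T^*$ is the smaller of the stock's summed log gains and summed log losses.

The option pays $\max_iX_{i,T}$. Its *super-replication price* is the infimum of the initial wealths with which some trader ends with at least this payoff on every allowed path. For a randomized trader this is required in expectation. For a stock and cash, the payoff is $1$ plus that of an "at the money" call, so the call's price is obtained by subtracting $1$.

We treat two markets. In each, moving a unit of wealth into asset $i$ from another asset delivers $\theta_i$.

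- *(a) Equal rates:* $N$ is arbitrary, $c_i=c>0$, and $\theta_i=\theta=\frac{1-c}{1+c}$.
- *(b) Two assets:* $c_1+c_2>0$, $\theta_1=\frac{1-c_2}{1+c_1}$ and $\theta_2=\frac{1-c_1}{1+c_2}$. The call has $c_1=c$ and $c_2=0$.

### 5.1. Exact Option Prices

Take the multiplicative stacks for these $\theta_i$, and set

$$\pi_i=\frac{\mathbb E\big[e^{H_i}1\{H_i>\max_{j\ne i}H_j\}\big]}{\mathbb Ee^{H_i}}.$$

The optimal hedge starts with $\pi_i$ shares of asset $i$, and recomputes this expression as the stacks shrink. The next two theorems are proved in Appendix A.

**Theorem 8** *Let $P_T$ be the super-replication price over paths with all $l_{i,t}\le M$ and $L_T^*\le kM$. In markets (a) and (b), $P_T\le\sum_i\pi_i$ for every $T$, and $\lim_{T\to\infty}P_T=\sum_i\pi_i$.*

Now let $P(q)$ be the supremum over $T$ of the super-replication price over paths with $q_T\le q$ and $L_T^*\le\lambda$.

**Theorem 9** *In markets (a) and (b), $P(q)\ge P^\circ$ for every $q>0$, and $\lim_{q\to0}P(q)=P^\circ$, where*

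$$P^\circ=\sum_{i=1}^N\mathbb P\left(\Big|\sqrt{\tfrac\lambda{\theta_i}}+\sqrt{\tfrac{1-\theta_i}{\theta_i}}\,Z_i\Big|>\max_{j\ne i}\Big|\sqrt{\theta_j\lambda}+\sqrt{1-\theta_j}\,Z_j\Big|\right).$$

As $\lambda\to\infty$, every term tends to $1$. So $P^\circ$ tends to $N$, the cost of buying and holding all the assets. For a stock and cash this recovers the trivial price of Gofer's Theorem 13. The next corollary, proved in Appendix B, describes the price before it becomes trivial.

**Corollary 10** *(i) For the call, if $c\to0$ and $c\lambda\to v\in(0,\infty)$, then $P^\circ-1\to2\mathcal N(\sqrt v)-1$.*

*(ii) In market (a), with $c$ fixed and $N\to\infty$, uniformly in $\lambda$,*

$$P^\circ/N=\mathcal N\Big(\sqrt{2(1-\theta)\lambda}-\sqrt{2\theta\ln N}\Big)+o(1).$$

For small $v$, the limit in (i) behaves like $\sqrt{2v/\pi}$, whereas (3) behaves like $\sqrt{8v\ln2}$. In (ii), the ratio rises from near $0$ to near $1$ in a window of width $O(\sqrt{\ln N})$ around $\lambda=\frac{1-c}{2c}\ln N$.

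## 6. Conclusion

The BE game with SCs and a loss budget has an exact solution for every number of experts. One identity for random stacks yields the optimal learner, the optimal adversary and the cheapest hedge under proportional transaction costs. At vanishing variation, both the regret and the price are explicit functionals of complex Gaussians.

**Future work** We have not determined the exact value for a general fixed $q>0$, or for a budget that is not a multiple of $M$. It is also open how much is lost, exactly, when the budget is unknown.

## References

J. Abernethy and M. K. Warmuth. Repeated games against budgeted adversaries. In *NIPS*, 2010.

J. Abernethy, M. K. Warmuth, and J. Yellin. Optimal strategies from random walks. In *COLT*, 2008.

J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *COLT*, 2018.

P. Azimzadeh and E. Bayraktar. Continuum limits of prediction with expert advice under switching costs. arXiv:2612.29752, 2026.

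A. Borodin, N. Linial, and M. E. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4), 1992.

P. P. Boyle and T. Vorst. Option replication in discrete time with transaction costs. *Journal of Finance*, 47(1), 1992.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

P. DeMarzo, I. Kremer, and Y. Mansour. Online trading algorithms and robust option pricing. In *STOC*, 2006.

Y. Dolinsky and H. M. Soner. Robust hedging with proportional transaction costs. *Finance and Stochastics*, 18, 2014.

T. van Erven, W. Kotłowski, and M. K. Warmuth. Follow the leader with dropout perturbations. In *COLT*, 2014.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

E. Gofer. Higher-order regret bounds with switching costs. In *COLT*, JMLR W&CP 35, 2014.

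E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory*, 66(1), 1995.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

S. Kusuoka. Limit theorem on option replication cost with transaction costs. *Annals of Applied Probability*, 5(1), 1995.

A. Roux and T. Zastawniak. American and Bermudan options in currency markets under proportional transaction costs. arXiv:1108.1910, 2011.

## Appendix A. Hedging with Stacks

Divide all prices at time $t$ by $\prod_{\tau\le t}\max_j(1+r_{j,\tau})$. This does not affect super-replication, and the prices become the non-increasing sequences $x_{i,t}=e^{-L_{i,t}}$.

A portfolio is a vector $\mathbf y\ge\mathbf 0$ of numbers of shares. A trade $\boldsymbol\Delta$ can be funded if $\sum_ix_i\big((1+c_i)\Delta_i^+-(1-c_i)\Delta_i^-\big)\le0$. In both markets this is equivalent to

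$$\sum_ix_i\big(\Delta_i^+/\theta_i-\Delta_i^-\big)\le0. \tag{9}$$

Call such a trade *affordable*. Allowing strict inequality is harmless, since a trader can keep any surplus.

The left side of (9) is sublinear in $\boldsymbol\Delta$, so the affordable trades form a convex cone. In particular, the mean portfolio of a randomized trader defines a valid deterministic trader, and we need only consider deterministic ones. Also, if $x_i\le s_i\le x_i/\theta_i$ for all $i$, then no affordable trade increases $\mathbf s\cdot\mathbf y$. Taking $\mathbf s=\mathbf x$ shows that normalized wealth never increases.

### The Hedge

Let $\kappa=e^{-(k+1)M}$, and define the holdings

$$n_i(\mathbf L)=\kappa\nu_i(\mathbf L)=\kappa\theta_i\varphi_i(\mathbf L)/x_i.$$

By (7), a live asset has $n_i=\varphi_i/\mathbb Ee^{H_i(L_i)}\le1$. In particular $n_i(\mathbf 0)=\pi_i$. If $j$ is live and all other stacks are empty, then $\mathbf n=\mathbf e_j$.

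**Lemma 11** *Let $\mathbf L'=\mathbf L+l\mathbf e_i$ with $0\le l\le M$, and suppose some asset is live at $\mathbf L'$. Let primes denote values at $\mathbf L'$. Then $n_j'\ge n_j$ for $j\ne i$, and*

$$\sum_{j\ne i}x_j(n_j'-n_j)/\theta_j\le x_i'(n_i-n_i'),$$

*with equality if $l=M$.*

**Proof** The first claim is the monotonicity of $\varphi_j$. Since $\Phi=\sum_j\varphi_j$, at both points we have

$$\kappa\Phi_i=x_in_i+\sum_{j\ne i}x_jn_j/\theta_j.$$

Lemma 2 states that $\kappa\Phi_i(\mathbf L)-\kappa\Phi_i(\mathbf L')\ge n_i(x_i-x_i')$, with equality if $l=M$. Substituting gives the second claim. ∎

**Lemma 12** *Holding $\mathbf n(\mathbf L_{t-1})$ on round $t$ super-replicates the option on every path with losses in $[0,M]$ and $L_T^*\le kM$.*

**Proof** Apply the losses of a round one coordinate at a time. By Lemma 11, step $i$ sells only asset $i$, at its end-of-round price, and the proceeds fund the purchases of the other assets. Those purchases are priced at or above their end-of-round prices. So each step is affordable at end-of-round prices, and hence so is their sum.

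Let $j$ be the best asset at time $T$. Extend the path by $k+1$ rounds in which every other asset loses $M$. The hedge then holds one share of $j$, worth $x_{j,T}$. Since wealth never increases, the wealth at time $T$ was at least $x_{j,T}$. ∎

### No Cheaper Hedge Exists

**Lemma 13** *For all $\delta_0,\eta>0$ there is a $T_0$ with the following property. If $T\ge T_0$, every trader with initial wealth at most $\sum_i\pi_i-\delta_0$ fails on some path with losses in $[0,M]$, $L_T^*\le kM$ and $q_T\le N(k+1)M^2+\eta$.*

**Proof** Live assets will receive only the losses $0$ and $M$, so dead assets have empty stacks and $n_j=0$.

Call $\mathbf s$ a *valuation* if $s_j=x_j$ for all dead assets and for at most one live asset, and $s_j=x_j/\theta_j$ for the rest. Let $\mathbf y$ be the trader's portfolio for the coming round. Say that the trader has *deficit* $\delta$ if $\mathbf s\cdot(\mathbf y-\mathbf n)\le-\delta$ for some valuation $\mathbf s$.

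Initially there is a deficit $\delta_0$. In market (a), take $s_j=1/\theta$ for all $j$. In market (b), pick $j$ with $y_j\le n_j$, take $s_j=1/\theta_j$, and set the other coordinate to $1$. Given a deficit $\delta$, the adversary alternates the following two steps.

*Waiting.* Let $D=\sum_{j\text{ dead}}x_jy_j$ and $\epsilon=\delta\min_j\theta_j/4$. While $D>\epsilon$, give a small loss $\mu\in(0,M]$ to the dead assets only, and update their coordinates of $\mathbf s$. Each such round leaves $\mathbf n$ and $\mathbf s\cdot\mathbf n$ unchanged, and lowers $\mathbf s\cdot\mathbf y$ by at least $(1-e^{-\mu})\epsilon$. The deficit therefore persists. Since $0\le\mathbf s\cdot\mathbf y\le\mathbf s\cdot\mathbf n\le\sum_j1/\theta_j$, waiting ends within $O(1/(\mu\delta))$ rounds.

*Striking.* Suppose at least two assets are live. For live $j$ put $w_j=x_j(y_j-n_j)/\theta_j$, and let $W$ be the sum of these numbers. The deficit gives $W-bw_i\le-\delta$ for some live $i$ and some $b\in\{0,B_i\}$. We claim that some live $j$ satisfies

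$$W-\beta_jw_j\le-\delta/2.$$

Since $0\le b\le\beta_i$, either $W-\beta_iw_i\le-\delta$ or $W\le-\delta$. In the first case take $j=i$. In the second, take $j$ with the largest $w_j$. Then $w_j\ge W/2$, so $W-\beta_jw_j\le W/2$. This proves the claim.

Give loss $M$ to this $j$ alone. Its new price is $x_j'=(1-\beta_j)x_j/\theta_j$. Let $\mathbf s'$ be the valuation at the new prices with $s_j'=x_j'$ and $s_h'=x_h/\theta_h$ for all other live $h$. Then

$$\mathbf s'\cdot(\mathbf y-\mathbf n)=W-\beta_jw_j+D\le-\delta/4.$$

The equality in Lemma 11 says that $\mathbf s'\cdot\mathbf n'=\mathbf s'\cdot\mathbf n$. The trader's next portfolio satisfies $\mathbf s'\cdot\mathbf y'\le\mathbf s'\cdot\mathbf y$. So a deficit $\delta/4$ remains.

After at most $N(k+1)$ strikes, a single live asset $j$ is left, with a deficit $\delta\ge4^{-N(k+1)}\delta_0$. Wait once more. Now $\mathbf n=\mathbf e_j$, so the deficit gives $x_j(y_j-1)\le-\theta_j\delta$. The trader's wealth is therefore

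$$x_jy_j+D\le x_j-\theta_j\delta+\theta_j\delta/4<x_j.$$

Pad the path with zero losses up to time $T$. The payoff remains $x_j$, so the trader fails.

The total number of waiting rounds is $O(1/\mu)$, with a constant independent of the trader and of $T$. They contribute $O(\mu)$ to $q_T$, while the strikes contribute at most $N(k+1)M^2$. Choosing $\mu$ small and then $T_0$ large completes the proof. ∎

**Proof of Theorem 8:** Combine Lemmas 12 and 13. ∎

**Proof of Theorem 9:** Let $M\to0$ with $kM=\lambda$. Then $k(\beta_i-B_i)\to\theta_i\lambda$. So for every $s<1/B_i$, the function (6) converges to (5) with $(a,b)=(\theta_i\lambda,1-\theta_i)$.

Let $\widehat H_i$ have the law of $H_i$ reweighted by $e^{H_i}/\mathbb Ee^{H_i}$, independently of the other stacks. Then $\pi_i=\mathbb P(\widehat H_i>\max_{j\ne i}H_j)$. Since $1/B_i>1$, for $s$ near zero we have

$$\mathbb Ee^{s\widehat H_i}=\frac{\mathbb Ee^{(1+s)H_i}}{\mathbb Ee^{H_i}}\to\frac{\theta_i}{\theta_i-B_is}\exp\frac{\lambda s}{\theta_i-B_is}.$$

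This is (5) with $(a,b)=(\lambda/\theta_i,(1-\theta_i)/\theta_i)$. All the limit laws are continuous, so $\sum_i\pi_i\to P^\circ$.

For any $q>0$ and all small $M$ we have $N(k+1)M^2<q$, so Lemma 13 gives $P(q)\ge\sum_i\pi_i$. Hence $P(q)\ge P^\circ$. Conversely, Lemma 12 gives $P(q)\le\sum_i\pi_i$ whenever $q\le M^2$. ∎

## Appendix B. Missing Proofs

**Proof of Corollary 7:** The upper bound is (2). For the lower bound, write $n=\ln N$ and $\Sigma=q/2+4B\lambda$. By passing to subsequences, assume $q/(2\Sigma)\to\rho\in[0,1]$.

If $\rho=0$, the claim follows from Theorem 6 and (8). If $\rho>0$, then $Bn=O(qn/\lambda)=o(\sqrt{qn})$, so it suffices to force augmented regret $(1-o(1))\sqrt{\Sigma n}$. As in Lemma 4, we may assume a deterministic learner with the SC $\frac B2\|\cdot\|_1$.

Index the experts by tuples, and play in stages, with the losses of each stage depending on a separate coordinate of the tuple. The regret is then the sum of the stage regrets of the learner's marginals. Taking marginals does not increase $\ell_1$ distances, so lower bounds for the stages add up. Surplus experts may duplicate existing ones. Normalizing non-negative losses preserves regret and does not increase any loss.

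Fix $\epsilon\in(0,1)$. By Cesa-Bianchi and Lugosi (2006, Theorem 3.7), there are $N_0$ and $m_0$ such that losses in $[0,1]$ can force regret at least $(1-\epsilon)\sqrt{(m_0/2)\ln N_0}$ with $N_0$ experts in $m_0$ rounds.

Play $h=\lfloor\rho n/\ln N_0\rfloor$ such stages, with losses scaled by $a$, where $hm_0a^2=(1-\epsilon)q$. Together they force regret at least

$$(1-\epsilon)^{3/2}(1-o(1))\sqrt{\rho qn/2}.$$

Each expert loses at most $hm_0a=O(\sqrt{qn})=o(\lambda)$ in these stages.

If $\rho<1$, add a final stage with $\lfloor N^{1-\rho}\rfloor$ experts and budgets $\epsilon q$ and $(1-\epsilon)\lambda$. By Theorem 6 and (8), it forces augmented regret at least

$$(1-o(1))\sqrt{4(1-\epsilon)(1-\rho)B\lambda n}.$$

The construction uses at most $N$ experts and, for large $N$, respects both budgets. Since $q/(2\Sigma)\to\rho$ and $4B\lambda/\Sigma\to1-\rho$, the two contributions total at least $((1-\epsilon)^{3/2}-o(1))\sqrt{\Sigma n}$. Let $\epsilon\to0$. ∎

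**Proof of Corollary 10:** We use the fact that $|b+z|-b\to\operatorname{Re}z$ as $b\to+\infty$, uniformly over bounded $z$.

(i) Both $\theta_i$ equal $1-c+O(c^2)$. In the $i$-th event of Theorem 9, subtract $\sqrt\lambda$ from both sides and divide by $\sqrt c$. The left side converges to $\sqrt v/2+\operatorname{Re}Z_i$, and the right side to $-\sqrt v/2+\operatorname{Re}Z_j$. Since $\operatorname{Re}Z_i-\operatorname{Re}Z_j$ is standard normal, each of the two probabilities tends to $\mathcal N(\sqrt v)$.

(ii) By symmetry, $P^\circ/N$ is the probability that

$$\Big|\sqrt{\tfrac\lambda{\theta(1-\theta)}}+\tfrac{Z_1}{\sqrt\theta}\Big|>\max_{j\ge2}|b+Z_j|,\qquad b=\sqrt{\tfrac{\theta\lambda}{1-\theta}}.$$

The right side lies between $b+\max_{j\ge2}\operatorname{Re}Z_j$ and $b+\max_{j\ge2}|Z_j|$. Both maxima equal $\sqrt{\ln N}+o(1)$ in probability.

For uniformity it suffices to treat sequences along which $\lambda$ is bounded or tends to infinity. If $\lambda$ is bounded, both the probability and the claimed expression tend to $0$. If $\lambda\to\infty$, the left side equals $\sqrt{\lambda/(\theta(1-\theta))}+\operatorname{Re}Z_1/\sqrt\theta+o(1)$. The event then becomes

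$$\operatorname{Re}Z_1>\sqrt{\theta\ln N}-\sqrt{(1-\theta)\lambda}+o(1),$$

where the error tends to zero in probability. Since $\sqrt2\operatorname{Re}Z_1$ is standard normal, the claim follows. ∎
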